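\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Constrained policy iteration with degenerate noise]{Policy iteration for constrained stabilization when the control acts outside the range of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

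\begin{abstract}
Kundu and Kunisch proved that policy iteration for undiscounted stabilization with control constraints converges if the limit is smooth and the gradients of the iterates, and in the stochastic case also their Hessians, are equicontinuous. We work on the whole space, with a weak coercivity condition and a growth condition on the initial cost. We show that it suffices that the policies be locally bounded, and equicontinuous at those nonzero states where the noise fields are not smooth or fail to span the space together with their first Lie brackets. If there are no such states, the control set is bounded, and the state cost and the gradient of the initial cost are locally H\"older, then no hypothesis on the iterates remains: they exist and converge to the value function. The diffusion matrix may be singular everywhere, with the control orthogonal to its range. If, in addition, the noise is linear, the control fields vanish at the origin and the costs have quadratic growth, the rate is algebraic. In the deterministic case equicontinuity of the policies is still assumed.
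\end{abstract}

\maketitle

\section{Introduction}
A feedback law that steers a nonlinear system to an equilibrium at least cost can be read off from the value function $V$, which solves a Hamilton-Jacobi-Bellman (HJB) equation. Policy iteration replaces this equation by a sequence of linear ones. One computes the cost $V^{(i)}$ of the current feedback and obtains the next feedback from $\nabla V^{(i)}$ by a projection onto the control set. It is elementary that the costs decrease. The difficulty is to identify their limit, since monotone convergence gives no information on gradients.

Kundu and Kunisch \cite{KK} analyzed this scheme for undiscounted problems with a closed convex control set. For deterministic systems they conclude that the limit is $V$ if it is $C^1$ and the gradients $\nabla V^{(i)}$ are equicontinuous \cite[Proposition 2]{KK}. For stochastic systems they also require a $C^2$ limit and equicontinuous Hessians \cite[Proposition 4]{KK}. The existence of the iterates is assumed, and they leave open how equicontinuity can be verified.

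We recall some related work. The unconstrained deterministic iteration goes back to \cite{LL,SL}. Its well-posedness for $C^\infty$ data and its convergence are studied in \cite{EAH}. Semi-discrete versions with artificial viscosity are treated in \cite{TTZ,CK}, for a finite horizon or with discounting. For nondegenerate noise and a finite horizon, geometric and locally quadratic rates are known \cite{KSS,GGKTZ}. The probabilistic arguments of \cite{WNCZ,PT} use a change of measure, for which the control has to act in the range of the diffusion matrix. Closest to our approach are \cite{Ex} and the paper of Wang and Zhou \cite{WZ}. They allow a controlled diffusion coefficient, and \cite{WZ} obtains algebraic rates. Both need uniform ellipticity, and a finite horizon or a large discount rate.

Here we treat the undiscounted problem with degenerate noise, and we assume no relation between the directions of the control and of the noise. Let $\Sigma$ be the set of nonzero states near which the noise fields are not smooth, or at which they and their first Lie brackets do not span $\R^d$. Our standing hypotheses are weak coercivity and a growth bound on $V^{(0)}$ (Assumptions \ref{a1} and \ref{a2}). Theorem \ref{t1} shows that $V^{(i)}\downarrow V$ if the policies are locally bounded and equicontinuous at the points of $\Sigma$. No regularity of $V$ or of the limit is assumed, and no bound on gradients or Hessians. If the control set is bounded and $\Sigma=\emptyset$, both conditions hold automatically. Theorem \ref{t2} constructs the iterates when $\Sigma=\emptyset$ and the data are locally H\"older. For this class of systems every hypothesis can therefore be checked before the iteration starts. Theorem \ref{t3} adds the rate $O(i^{-\theta})$ for linear noise, control fields vanishing at the origin and costs of quadratic growth. For deterministic systems our result remains conditional, and an example shows that some condition is needed.

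Two estimates drive the proof. Uniformly over bounded feedbacks, the state spends little time in a set of small measure, and a definite time in a set of given positive measure. For elliptic operators these are the estimates of Krylov \cite{Kr} and Krylov and Safonov \cite{KS}. In our setting a drift in a bracket direction scales like the second order part, so it is not a perturbation, and the subelliptic versions known to us, such as \cite{GT}, need a smallness condition on the coefficients. We prove both estimates for drifts of any size from an entropy bound (Lemma \ref{ent}). Its proof combines the test function $\log\rho$ of \cite{BR} with differentiation along a heat flow as in \cite{BE}. A related qualitative result on absolute continuity in Carnot groups is in \cite{DMMPR}. The passage to power bounds follows the pattern of \cite{KS,FS}. The idea of showing that the residual is small in measure and switching policy on the exceptional set is taken from \cite{Ex,WZ}.

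Section 2 treats the deterministic problem and collects the pointwise inequalities used later. Section 3 contains the linear estimates and the three theorems. Examples are given in Section 4.

\section{Nonlinear feedback control of a deterministic system}
\subsection{The first order HJB equation}
We minimize
\begin{equation}\label{ode}
\cJ(x,u)=\int_0^\infty L(y,u)\,dt\quad\text{subject to}\quad \dot y=f(y)+g(y)u,\quad y(0)=x\in\R^d,
\end{equation}
over locally square integrable controls with values in a closed convex set $U\subset\R^m$ containing $0$. The infimum is $V(x)$. Here $L(x,v)=\ell(x)+\|v\|_R^2$ and $\|v\|_R^2=v^tRv$, with $R$ symmetric and positive definite. The maps $f,g$ are Lipschitz and $f(0)=0$. The function $\ell$ is continuous, vanishes at $0$, and is positive on $\cO=\R^d\setminus\{0\}$.

\begin{assumption}\label{a1}
$\liminf_{|x|\to\infty}\ell(x)>0$ or $\liminf_{|x|\to\infty}V(x)>0$.
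\end{assumption}

This is weaker than the radial unboundedness of $V$ assumed in \cite{KK}. We write $D_n=\{1/n<|x|<n\}$ and, in this section,
\[
\cL_v\varphi=\nabla\varphi^t(f+gv),\qquad \cS=C^1(\cO).
\]
The HJB equation is $\min_{v\in U}\{\cL_vV+L(\cdot,v)\}=0$. The projection onto $U$ in the norm $\|\cdot\|_R$ is denoted by $\cP_U$.

\begin{definition}
A feedback $u:\R^d\to U$, continuous on $\cO$ and with $u(0)=0$, is admissible if from every initial state the closed loop has a solution of finite cost that tends to $0$. Solutions are kept at the origin once they reach it.
\end{definition}

\begin{algorithm}[!h]
\caption{Policy iteration with control constraints}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a continuous $u^{(0)}:\cO\to U$ and $V^{(0)}\in\cS\cap C(\R^d)$ with $V^{(0)}\ge0$, $V^{(0)}(0)=0$ and $\cL_{u^{(0)}}V^{(0)}+L(\cdot,u^{(0)})\le0$ in $\cO$.
\STATE {\bf For} $i=1,2,\dots$ {\bf set}
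\begin{equation}\label{upd}
u^{(i)}=\cP_U\big(-\tfrac12R^{-1}g^t\nabla V^{(i-1)}\big)\ \text{ in }\cO,\qquad u^{(i)}(0)=0,
\end{equation}
{\bf and find} $V^{(i)}\in\cS$ with
\begin{equation}\label{ghjb}
\cL_{u^{(i)}}V^{(i)}+L(\cdot,u^{(i)})=0\ \text{ in }\cO,\qquad 0\le V^{(i)}\le V^{(0)}.
\end{equation}
\end{algorithmic}
\end{algorithm}

A sequence produced by Algorithm \ref{alg} is called a \emph{run}. In \cite{KK}, $V^{(0)}$ is the cost of $u^{(0)}$. Allowing an inequality lets one start from a Lyapunov function as well. For a run we put
\[
w_i=V^{(i)}-V^{(i+1)},\qquad e_i=\|u^{(i+1)}-u^{(i)}\|_R.
\]

\begin{lemma}\label{mono}
Under Assumption \ref{a1} every trajectory of finite cost tends to $0$. For every run and $i\ge0$, the feedback $u^{(i+1)}$ is admissible with cost $V^{(i+1)}$, we have $V\le V^{(i+1)}\le V^{(i)}$, and
\begin{equation}\label{gain}
\cL_{u^{(i+1)}}w_i\le-e_i^2\quad\text{in }\cO.
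\end{equation}
\end{lemma}
\begin{proof}
For $\chi\in C_c^\infty(\cO)$, both $|\chi(y)|$ and $|\frac d{dt}\chi(y)|$ are bounded by $CL(y,u)$. If the cost is finite, then $\chi(y(t))\to0$. So $y$ tends to $0$ or to infinity. Since $\ell(y)$ is integrable and $V(y(t))\le\int_t^\infty L\to0$, Assumption \ref{a1} excludes the second case.

The rest is the argument of \cite[Proposition 1]{KK}. The projection satisfies
\begin{equation}\label{vi}
\big(g^t\nabla V^{(i)}+2Ru^{(i+1)}\big)^t(v-u^{(i+1)})\ge0\quad\text{for all }v\in U.
\end{equation}
Taking $v=u^{(i)}$ gives $\cL_{u^{(i+1)}}V^{(i)}+L(\cdot,u^{(i+1)})\le-e_i^2$, which is \eqref{gain}. The closed loop of $u^{(i+1)}$ has a solution up to its exit from $\cO$, and by the last inequality its cost is at most $V^{(i)}(x)$. The control is therefore square integrable, so the solution does not blow up. It tends to $0$ by the first part. Integrating \eqref{ghjb} along it shows that its cost is $V^{(i+1)}(x)$.
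\end{proof}

Thus $V^{(i)}$ decreases to a limit $\bar V\ge V$, and $0\le w_i\to0$ pointwise.

\subsection{Convergence of policy iteration}
Fix $v_0$ in the relative interior of $U$, and $\delta_0\in(0,1]$ such that $v_0+h\in U$ whenever $h\in\operatorname{span}U$ and $\|h\|_R\le\delta_0$. For $0<\eta<1$ let $U_\eta=(1-\eta)U+\eta v_0$.

\begin{lemma}\label{point}
{\rm(i)} If $i\ge1$ and $e_i(x)\le\eta\delta_0$, then
\[
\cL_vV^{(i)}(x)+L(x,v)\ge-e_i(x)^2\quad\text{for all }v\in U_\eta.
\]
{\rm(ii)} If $\{u^{(i)}\}$ is equicontinuous at $x_0\in\cO$ and $\delta>0$, then there is a neighborhood of $x_0$ on which $e_i\le\delta$ for all large $i$.
\end{lemma}
\begin{proof}
(i) The point $v+u^{(i+1)}-u^{(i)}$ lies in $U$ and can be inserted in \eqref{vi}. Together with \eqref{ghjb} this gives
\[
\cL_vV^{(i)}+L(\cdot,v)=(\nabla V^{(i)})^tg(v-u^{(i)})+\|v\|_R^2-\|u^{(i)}\|_R^2\ge\|v-u^{(i+1)}\|_R^2-e_i^2 .
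\]
(ii) Let $x_i$ minimize $w_i+|\cdot-x_0|^2$ over a small closed ball around $x_0$. Then $|x_i-x_0|^2\le w_i(x_0)\to0$, so $\nabla w_i(x_i)=2(x_0-x_i)$ for large $i$. As $\cP_U$ is Lipschitz, $e_{i+1}(x_i)\to0$. Equicontinuity at $x_0$ gives the claim.
\end{proof}

\begin{proposition}\label{det}
Let Assumption \ref{a1} hold, let $\Omega$ be open, and let the policies of a run be equicontinuous at each point of $\Omega\cap\cO$. Then $\bar V(x)\le\cJ(x,u)$ for every control whose trajectory stays in $\Omega$. In particular $\bar V(x)=V(x)$ if an optimal trajectory from $x$ stays in $\Omega$, and $\bar V=V$ if $\Omega=\R^d$.
\end{proposition}
\begin{proof}
Let $x\ne0$, let $(y,u)$ have finite cost, and let $T$ be less than the time $T_0\le\infty$ at which $y$ reaches $0$. As $\eta\to0$, the trajectory $z$ of $v=(1-\eta)u+\eta v_0$ tends to $y$ uniformly on $[0,T]$. For small $\eta$ the set $z([0,T])$ is compact in $\Omega\cap\cO$, so $e_i\to0$ uniformly on it. Lemma \ref{point}(i) yields $\bar V(x)\le\int_0^TL(z,v)\,dt+V^{(0)}(z(T))$. Let $\eta\to0$ and then $T\uparrow T_0$.
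\end{proof}

\begin{remark}
The hypotheses of \cite[Propositions 2 and 4]{KK} imply equicontinuity of the policies. They are imposed on a bounded set $\Omega$, and the limit is identified there by a reference to uniqueness for the HJB equation. We do not use that step, since optimal trajectories may leave $\Omega$ and no boundary values are given. This is the reason for the condition on trajectories above, and for working on the whole space with Assumption \ref{a2} below.
\end{remark}

\section{Nonlinear feedback control of a stochastic system}
\subsection{The second order HJB equation}
We now minimize $\cJ(x,u)=\E\int_0^\infty L(y,u)\,dt$ subject to
\begin{equation}\label{sde}
dy=(f(y)+g(y)u)\,dt+g_1(y)\,dW,\qquad y(0)=x.
\end{equation}
Here $W$ is a $k$-dimensional Wiener process, $g_1$ is Lipschitz and $g_1(0)=0$. We use the weak formulation: $V(x)$ is the infimum over all filtered probability spaces and all progressively measurable $U$-valued controls with locally square integrable paths. Conditioning at a bounded stopping time $\tau$ produces a control of the same kind, so
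\begin{equation}\label{cond}
V(y(\tau))\le\E\Big[\int_\tau^\infty L(y,u)\,dt\,\Big|\,\mathcal F_\tau\Big].
\end{equation}
Algorithm \ref{alg} is now read with
\[
\cL_v\varphi=\nabla\varphi^t(f+gv)+\tfrac12\Tr(g_1g_1^t\nabla^2\varphi),
\]
and with $\cS$ the set of $\varphi\in C^1(\cO)$ for which the distribution $\Tr(g_1g_1^t\nabla^2\varphi)$ is continuous. This class contains $C^2(\cO)$. By Friedrichs' commutator lemma, the mollifications $\varphi_\varepsilon$ of $\varphi\in\cS$ satisfy $\cL_v\varphi_\varepsilon\to\cL_v\varphi$ locally uniformly. Hence It\^o's formula and the chain and product rules hold in $\cS$.

\begin{assumption}\label{a2}
$V^{(0)}\le C(1+V)$ for some constant $C$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} hold, for example, if $U$ is bounded, $\ell\ge c|x|^2$ and $V^{(0)}\le C|x|^2$. Indeed, then $\frac d{dt}\E|y|^2\ge-C(1+\E|y|^2)$ for every control, so $V\ge c'|x|^2-C$.

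\begin{lemma}\label{trans}
Let Assumptions \ref{a1} and \ref{a2} hold. For a trajectory of finite cost put $\tau_n=n\wedge\inf\{t:y(t)\notin D_n\}$. Then $y(t)\to0$ almost surely and $\E V^{(0)}(y(\tau_n))\to0$. Lemmas \ref{mono} and \ref{point} hold for \eqref{sde}.
\end{lemma}
\begin{proof}
For $\chi\in C_c^\infty(\cO)$, the drift of $\chi(y)$ and the density of its quadratic variation are bounded by $CL(y,u)$. Hence $\chi(y(t))$ converges almost surely, and $y(t)\to0$ follows as in Lemma \ref{mono}, using \eqref{cond}. So $V^{(0)}(y(\tau_n))\to0$ almost surely. This sequence is uniformly integrable by \eqref{cond} and Assumption \ref{a2}.

The pointwise computations of Section 2 are unchanged. The closed loop of $u^{(i+1)}$ has continuous coefficients, and thus a weak solution up to its exit from $\cO$. It\^o's formula bounds its cost by $V^{(i)}(x)$, so it does not explode. Finally $V^{(i+1)}(x)=\E[\int_0^{\tau_n}L\,dt+V^{(i+1)}(y(\tau_n))]$, and the last term tends to $0$.
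\end{proof}

\begin{definition}
Let $X_1,\dots,X_k$ be the columns of $g_1$. A point $x\in\cO$ is regular if $g_1$ is $C^\infty$ near $x$ and the vectors $X_j(x)$ and $[X_j,X_l](x)$, $1\le j,l\le k$, span $\R^d$. The remaining points of $\cO$ form the relatively closed set $\Sigma$.
\end{definition}

On $\cO\setminus\Sigma$ we have $\cL_v=\frac12\sum_jX_j^2+b\cdot\nabla$ with $b=f+gv-\frac12\sum_jDX_j\,X_j$.

\subsection{Estimates for the linear equation}
Let $B_r$ be the ball of radius $r$ around $0$. A \emph{step-two system} on an open set is a finite family $Y=(Y_j)$ of smooth vector fields, bounded with all derivatives, such that
\[
\sum_j(Y_j\cdot\xi)^2+\sum_{j,l}([Y_j,Y_l]\cdot\xi)^2\ge c_0|\xi|^2,\qquad \xi\in\R^d,
\]
for some $c_0>0$. We put $\cA=\frac12\sum_jY_j^2$. A quantity is \emph{structural} if it depends only on $d$, $c_0$, the number of fields and the bounds on the fields and their derivatives.

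A step-two system on $B_3$ can be replaced by a periodic one with the same $\cA$ on $B_2$. To do so, cut off the fields outside $B_{5/2}$, add the fields $\zeta\partial_1,\dots,\zeta\partial_d$ with $\zeta=0$ on $B_2$ and $\zeta=1$ outside $B_{5/2}$, and continue with period $8$. After a finite covering, local estimates for periodic systems therefore apply to $(X_j)$ on compact subsets of $\cO\setminus\Sigma$.

We use the following classical facts, in which $b$ is a smooth field.
\begin{itemize}
\item[(F1)] The operator $\cA+b\cdot\nabla$ is hypoelliptic. The constants in its interior estimates depend only on the structure, the domains and bounds on $b$ and its derivatives. On the torus, $\|\varphi\|_{H^\epsilon}\le C(\sum_j\|Y_j\varphi\|_2+\|\varphi\|_2)$ with structural $\epsilon,C>0$ \cite{H,Ko}.
\item[(F2)] By this inequality and Nash's argument \cite{N}, $\|e^{s\cA^*}\|_{L^1\to L^\infty}\le Cs^{-C}$ on the torus for $0<s\le1$, with $C$ structural.
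\item[(F3)] A closed set is invariant under a smooth field that is orthogonal, at the point of contact, to the radius of every ball touching the set from outside \cite{Bo}. By Chow's theorem, a nonempty set invariant under bracket generating fields on $\R^d$ is $\R^d$.
\end{itemize}

We consider finite measures $\rho\ge0$, finite signed measures $\mu$ and fields $b\in L^2(\rho)$ such that
\begin{equation}\label{fp}
\int(\cA\varphi+b\cdot\nabla\varphi)\,d\rho=-\int\varphi\,d\mu\quad\text{for all test functions }\varphi .
\end{equation}

\begin{lemma}\label{ent}
Let $Y$ be a step-two system on $B_3$, and let \eqref{fp} hold in $B_2$. There is a structural nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all Borel sets $F\subset B_1$,
\[
\rho(F)\le\omega(|F|)\Big(\int_{B_2}(1+|b|^2)\,d\rho+|\mu|(B_2)\Big).
\]
\end{lemma}
\begin{proof}
Normalize the bracket to be $1$. All constants below are structural.

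\emph{Step 1: reduction to smooth periodic data.} Let $\chi=\zeta^2$, with $\zeta\in C_c^\infty(B_2)$ and $\zeta=1$ on $B_1$. Testing with $\chi\varphi$ shows that \eqref{fp} holds on the torus for the measure, drift and source
\[
\chi\rho,\qquad b+\sum_j\frac{Y_j\chi}{\chi}Y_j,\qquad \chi\mu+(\cA\chi+b\cdot\nabla\chi)\rho .
\]
Rename them $\rho,b,\mu$. Since $|\nabla\chi|^2\le C\chi$, we have $\int(1+|b|^2)\,d\rho+\|\mu\|\le C$.

Convolve with the probability kernel $\kappa(x)=c\,\varepsilon^d(\varepsilon^2+|x|^2)^{-d}$, which satisfies $|x||\nabla\kappa|\le2d\kappa$. Write $\cA=\frac12\Tr(a\nabla^2)+a_0\cdot\nabla$. Then $\kappa*\cA^*\rho-\cA^*(\kappa*\rho)=\dv\mathsf r$, where
\[
\mathsf r(x)=\int\Big(\tfrac12\dv_x\big[(a(z)-a(x))\kappa(x-z)\big]-(a_0(z)-a_0(x))\kappa(x-z)\Big)\rho(dz).
\]
Thus $|\mathsf r|\le C\kappa*\rho$. The smooth functions $\rho_0=1+\kappa*\rho$, $\mathsf m_0=\kappa*(b\rho)-\mathsf r$ and $\mu_0=\kappa*\mu-\cA^*1$ satisfy
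\begin{equation}\label{stat}
-\cA^*\rho_0+\dv\mathsf m_0=\mu_0,\qquad \int\Big(\rho_0+\frac{|\mathsf m_0|^2}{\rho_0}+|\mu_0|\Big)dx\le C.
\end{equation}
It suffices to prove that $\int\rho_0\log\rho_0\le C$. Indeed, then $\int_F\rho_0\le\lambda|F|+C/\log\lambda$ for every $\lambda>1$. For open $F$ this bound passes to $\rho$ as $\varepsilon\to0$, and outer regularity extends it to Borel sets.

\emph{Step 2: a heat flow that preserves the equation.} Let $M_j=DY_j$, and let $\Lambda_j$ be the Lie derivative along $Y_j$ of scalar and vector densities:
\[
\Lambda_j\rho=\dv(\rho Y_j),\qquad \Lambda_j\mathsf m=Y_j\mathsf m+(\dv Y_j)\mathsf m-M_j\mathsf m .
\]
Here $Y_j$ differentiates componentwise. On scalar densities $\cA^*=\frac12\sum_j\Lambda_j^2$, and a direct computation gives $\dv\Lambda_j\mathsf m=\Lambda_j\dv\mathsf m$.

Let $\rho_s,\mathsf m_s,\mu_s$ solve $\partial_s=\frac12\sum_j\Lambda_j^2$ with initial values $\rho_0,\mathsf m_0,\mu_0$. Smooth solutions are given by the expected pull-backs under the stochastic flow $d\Phi=\sum_jY_j(\Phi)\circ dW^j$ \cite[Chapter 4]{Ku}. For instance, $\mathsf m_s=\E[\det(D\Phi_s)(D\Phi_s)^{-1}\mathsf m_0\circ\Phi_s]$. The function $-\cA^*\rho_s+\dv\mathsf m_s-\mu_s$ solves the scalar equation with zero initial value. So the equation in \eqref{stat} holds for every $s$. The mass of $\rho_s$ is constant, and the maximum principle and (F2) give
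\begin{equation}\label{heat}
c\le\rho_s\le Cs^{-C},\qquad\|\mu_s\|_1\le C,\qquad 0<s\le1.
\end{equation}
We drop the index $s$ and put $b=\mathsf m/\rho$, $q_j=\Lambda_j\rho/\rho$ and
\[
H=\int\rho\log\rho,\quad I=\sum_j\int\rho q_j^2,\quad \cK=\int\rho|b|^2,\quad \cD=\sum_j\int\rho|Y_jb|^2 .
\]

\emph{Step 3: dissipation of $\cK$.} We have $\cK'=\int(2b\cdot\partial_s\mathsf m-|b|^2\partial_s\rho)$ and $\Lambda_j\mathsf m=\rho(q_jb+Y_jb-M_jb)$. Integrating by parts, and using $\int\rho q_j\psi=-\int\rho\,Y_j\psi$, we get
\begin{align*}
\cK'&=\sum_j\int\rho\big[-(Y_jb+M_j^tb)\cdot(q_jb+Y_jb-M_jb)+q_j\,b\cdot Y_jb\big]\\
&=\sum_j\int\rho\big[-(Y_jb+M_j^tb)\cdot(Y_jb-M_jb)+Y_j(b\cdot M_jb)\big]\le-\tfrac12\cD+C\cK .
\end{align*}
Since $\cK(0)\le C$, it follows that $\int_0^1(\cD+\cK)\,ds\le C$.

\emph{Step 4: dissipation of $H$.} We compute $H'=\int\log\rho\;\cA^*\rho$ in two ways. Integration by parts gives
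\begin{equation}\label{h1}
-H'=\tfrac12\sum_j\int\rho q_j(q_j-\dv Y_j)\ge\tfrac14I-C.
\end{equation}
The preserved equation and \eqref{heat} give
\begin{equation}\label{h2}
-H'=\int\mu\log\rho+\int b\cdot\nabla\rho\le C(1+|\log s|)+\int b\cdot\nabla\rho .
\end{equation}
Each coordinate field is a combination of the $Y_j$ and $[Y_j,Y_l]$ whose coefficients have structural $C^1$ bounds. For a smooth function $\beta$,
\[
\int\beta\,[Y_j,Y_l]\rho=\int(Y_l\beta+\beta\dv Y_l)\,Y_j\rho-\int(Y_j\beta+\beta\dv Y_j)\,Y_l\rho .
\]
As $Y_j\rho=\rho(q_j-\dv Y_j)$, we obtain
\[
\int b\cdot\nabla\rho\le C(\cD+\cK)^{1/2}(I+1)^{1/2}\le\tfrac18I+C(\cD+\cK+1).
\]
With \eqref{h1} and \eqref{h2} this yields $-H'\le C(\cD+\cK+1+|\log s|)$. By Step 3 and \eqref{heat}, $H(0)\le H(1)+C\le C$.
\end{proof}

We need Lemma \ref{ent} at all scales. From now on $Y$ is a fixed periodic step-two system, and $a=\sum_jY_jY_j^t$. In step two the balls of \cite{NSW} can be replaced by the ellipsoids
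\[
E(x,r)=x+A(x,r)B_1,\qquad A(x,r)=\big(r^2a(x)+r^4\,\mathrm{Id}\big)^{1/2}.
\]
For $r\le1$, $E(x,r)$ contains the ball of radius $r^2$ around $x$ and has diameter at most $Cr$. Since $|A(x,r)\xi|^2=r^2\sum_j(Y_j(x)\cdot\xi)^2+r^4|\xi|^2$,
\begin{equation}\label{geo}
\begin{gathered}
t|A(x,r)\xi|\le|A(x,tr)\xi|\le t^2|A(x,r)\xi|\qquad(t\ge1),\\
|A(x',r)\xi|\le\big(1+Cr^{-1}\min\{|x-x'|,1\}\big)|A(x,r)\xi| .
\end{gathered}
\end{equation}
Hence $|E(x,2r)|\le4^d|E(x,r)|$, and $E(x',r)\subset E(x,Cr)$ whenever $E(x',r)$ meets $E(x,r)$. The Vitali and Whitney covering lemmas, the maximal theorem and the Lebesgue density theorem therefore hold for these sets; see \cite[Chapter I]{St} and \cite{CW}.

Let $r\le1$ and $A=A(x,r)$. In the variable $z$ given by $x'=x+Az$, the operator $r^2(\cA+b\cdot\nabla)$ has the fields and drift
\[
\tilde Y_j(z)=rA^{-1}Y_j(x'),\qquad \tilde b(z)=r^2A^{-1}b(x').
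\]
We have $|\tilde Y_j(0)|\le1$. As $\|A\|\le Cr$ and $\|A^{-1}\|\le r^{-2}$, also $|\nabla^n\tilde Y_j|\le C_nr^{n-1}$ for $n\ge1$, and $|\tilde b|\le|b|$. With $\zeta=A^{-1}\xi$, the quadratic form in the step-two condition for $\tilde Y$ equals
\[
r^2\sum_j(Y_j(x')\cdot\zeta)^2+r^4\sum_{j,l}([Y_j,Y_l](x')\cdot\zeta)^2\ge c|A(x',r)\zeta|^2\ge\frac{c'|\xi|^2}{(1+|z|)^2}.
\]
So $\tilde Y$ is a step-two system on each fixed ball, uniformly in $x$ and $r$. If \eqref{fp} holds in $E^*=E(x,2r)$ with $|b|\le K$, Lemma \ref{ent} gives, for $E=E(x,r)$ and a new modulus $\omega$ depending on $Y$ and $K$,
\begin{equation}\label{scaled}
\rho(F\cap E)\le\omega\big(|F\cap E|/|E|\big)\big(\rho(E^*)+r^2|\mu|(E^*)\big).
\end{equation}

\begin{lemma}\label{two}
For every $K$ there is $\gamma\in(0,1]$ with the following properties.

{\rm(i)} Let $Q$ be compact in an open set $G$, and let \eqref{fp} hold in $G$ with $|b|\le K$. Then $\rho(F)\le C|F|^\gamma(\rho(G)+|\mu|(G))$ for Borel sets $F\subset Q$.

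{\rm(ii)} Let $b$ be smooth and periodic with $|b|\le K$, and let $\rho$ be an invariant probability measure of the diffusion on the torus generated by $\cA+b\cdot\nabla$. Then $|F|\le C\rho(F)^\gamma$ for Borel subsets $F$ of the torus.

The constants $C$ depend only on $Y$, $K$ and, in {\rm(i)}, on $Q$ and $G$.
\end{lemma}
\begin{proof}
(i) We may assume that $F$ is open and $|F|$ is small. For small $\eta>0$, let $F^+$ be the union of all ellipsoids $E=E(x,r)$ with $|F\cap E|>\eta|E|$. Then $F\subset F^+$ and $|F^+|\le C_\eta|F|$. Since $|E(x,r)|\ge cr^{2d}$, the set $F^+$ lies within distance $C|F^+|^{1/(2d)}$ of $F$.

Take a Whitney cover of $F^+$ by sets $E(x_j,r_j)$. The sets $E(x_j,2r_j)$ lie in $F^+$ and have bounded overlap, while $E(x_j,Cr_j)\not\subset F^+$. So $F$ has density at most $C\eta$ in $E(x_j,r_j)$, with $C$ independent of $\eta$. Summing \eqref{scaled} and fixing $\eta$ small gives
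\[
\rho(F)\le\tfrac12\rho(F^+)+C|F^+|^{1/d}|\mu|(G).
\]
Take $C_\eta\ge2$ and iterate $n$ times, where $n$ is largest with $C_\eta^n\le|F|^{-1/2}$. All sets have measure at most $|F|^{1/2}$ and stay within distance $C|F|^{1/(4d)}$ of $F$, hence in $G$. Thus $\rho(F)\le2^{-n}\rho(G)+C|F|^{1/(2d)}|\mu|(G)$.

(ii) Extend $\rho$ periodically to an invariant measure on $\R^d$. We first prove the doubling property
\begin{equation}\label{dbl}
\rho(x+A(x,r)B_t)\le C_t\,\rho(E(x,r)),\qquad r\le1\le t.
\end{equation}
In the rescaled variables, let $\nu_z$ be the law of the diffusion started at $z$, taken at an independent exponential time of mean one. By invariance it suffices to show that $\nu_z(B_1)\ge c_t>0$ for $z\in B_t$, uniformly in $x,r,b$.

Suppose not. Along a sequence, the starting points converge to some $z$, the rescaled fields converge in $C^\infty_{\rm loc}$ to bracket generating fields $Z_j$, and the laws converge vaguely to a measure $\nu$ with $\nu(B_1)=0$. The resolvent identity gives
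\begin{equation}\label{res}
\int\Big(\varphi-\tfrac12\sum_jZ_j^2\varphi+K|\nabla\varphi|\Big)d\nu\ge\varphi(z),\qquad\varphi\in C_c^2(\R^d).
\end{equation}
In particular the support $S$ of $\nu$ is not empty. Let a closed ball with center $z_1$ and radius $s$ meet $S$ only at the boundary point $z_0$, and suppose that $Z_j(z_0)\cdot(z_0-z_1)\ne0$ for some $j$. Take $\varphi=\psi_+^3$ with $\psi=s^2+\varepsilon-|\cdot-z_1|^2$. The set $S\cap\{\psi>0\}$ has positive $\nu$-measure and shrinks to $z_0$ as $\varepsilon\to0$. On it $\psi\le\varepsilon$, and the integrand in \eqref{res} is at most $-c\psi+C\psi^2<0$ for small $\varepsilon$. This contradicts $\varphi(z)\ge0$. So (F3) applies and $S=\R^d$, contrary to $\nu(B_1)=0$. This proves \eqref{dbl}.

By \eqref{geo} and \eqref{dbl}, $\rho(E(x,2r))\le C\rho(E(x,r))$ for $r\le1$, and $\rho(E(x,1))\ge c$. By \eqref{scaled} with $\mu=0$, there is then $\eta>0$ such that, for $E=E(x,r)$ and $r\le1$,
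\begin{equation}\label{dens}
|E\setminus F|\le\eta|E|\quad\Longrightarrow\quad\rho(F\cap E)\ge\tfrac12\rho(E).
\end{equation}
Let $F\subset\R^d$ be bounded with $|F|>0$. For almost every $x\in F$ there is a largest $r_x\in\{1,\frac12,\frac14,\dots\}$ for which the hypothesis of \eqref{dens} holds. If some $r_x$ equals $1$, then $\rho(F)\ge c$ and we stop. Otherwise choose disjoint sets $E_j=E(x_j,2r_{x_j})$ with $\sum|E_j|\ge c|F|$, and put $F'=F\cup\bigcup E_j$. The maximality of $r_{x_j}$, doubling and \eqref{dens} give
\[
|F'|\ge(1+c\eta)|F|,\qquad\rho(F')\le\rho(F)+C\sum_j\rho(F\cap E_j)\le C\rho(F).
\]
Start from a subset of a period cell and repeat. After $n$ steps the set has diameter at most $C(1+n)$, so $(1+c\eta)^n|F|\le C(1+n)^d$. The procedure therefore stops after $n\le C\log(2+1/|F|)$ steps, and $\rho(F)\ge cC^{-n}$.
\end{proof}

\begin{lemma}\label{meas}
Let $Q$ be compact in an open set $G\Subset\cO\setminus\Sigma$. Let $w\in\cS$ with $w\ge0$, and let $b$ and $h\ge0$ be continuous with $|b|\le K$ and $\frac12\sum_jX_j^2w+b\cdot\nabla w\le-h$ in $G$. Then
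\[
|Q\cap\{h>\lambda\}|\le C\big(\lambda^{-1}\|w\|_{L^1(G)}^{1/2}\big)^\gamma,\qquad0<\lambda\le1,
\]
where $C,\gamma>0$ depend only on $g_1,Q,G,K$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\|w\|_{L^1(G)}^{1/2}$. We may assume that $0<\varepsilon\le1$, that $Q$ and $G$ are small concentric balls, and that the fields are periodic. Take $\chi\in C_c^\infty(G)$ with $\chi=1$ on $Q$. Choose a smooth periodic $b'$ with $|b'|\le K$ and $|b-b'||\nabla w|\le\varepsilon$ on the support of $\chi$. Let $\rho$ be an invariant probability measure for $\cL=\cA+b'\cdot\nabla$. For $\varphi=\varepsilon(1-e^{-w/\varepsilon})$,
\begin{align*}
\cL(\chi^2\varphi)&=e^{-w/\varepsilon}\Big(\chi^2\cL w+\sum_j\Big[2\chi\,X_j\chi\,X_jw-\frac{\chi^2}{2\varepsilon}(X_jw)^2\Big]\Big)+\varphi\,\cL\chi^2\\
&\le-\chi^2e^{-w/\varepsilon}h+C\varepsilon .
\end{align*}
The left side has $\rho$-integral zero. Hence $\rho(Q\cap\{h>\lambda,\,w\le\varepsilon\})\le C\varepsilon/\lambda$. Apply Lemma \ref{two}(ii), and note that $|G\cap\{w>\varepsilon\}|\le\varepsilon$.
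\end{proof}

To construct the iterates we need a Schauder estimate and one more standard fact.
\begin{itemize}
\item[(F4)] Let $D$ be a smooth bounded open set. Let $b,h,\psi$ be smooth on $\bar D$, with $\psi\ge0$ and $(\cA+b\cdot\nabla)\psi<-|h|$. Then $(\cA+b\cdot\nabla)v=-h$ has a smooth solution in $D$ with $|v|\le\psi$, and $v\ge0$ if $h\ge0$.
\end{itemize}
Indeed, add $\varepsilon\Delta$ to the operator, solve with zero boundary values, compare with $\psi$, take a weak$^*$ limit and apply (F1).

\begin{lemma}\label{sch}
Let $B$ be a ball of radius at most $1$, and let $0<\alpha<1$. Let $v,b,h$ be smooth on $\bar B$, with $\cA v+b\cdot\nabla v=-h$ and $\|v\|_\infty+\|b\|_{C^\alpha}+\|h\|_{C^\alpha}\le K$. Then $\|v\|_{C^{1,\alpha/2}(\frac12B)}\le C(Y,B,K,\alpha)$.
\end{lemma}
\begin{proof}
We use the method of \cite{W}. Let $x\in B$ have distance $d_x$ from $\partial B$. Put $r_n=2^{-n}\vartheta d_x$ and $E_n=E(x,r_n)$, with $\vartheta$ so small that $E_0$ has diameter at most $d_x/2$. Let $M=1+\sup_{E_0}|\nabla v|$ and $\cL^x=\cA+b(x)\cdot\nabla$. Then $|\cL^xv+h(x)|\le CMr_n^\alpha$ in $E_n$.

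The largest eigenvalue of $a(x)$ is bounded below. If $\xi$ is a unit eigenvector for it and $\vartheta$ is small, the rescaled fields satisfy $\sum_j(\tilde Y_j\cdot\xi)^2\ge\frac12$ in $B_1$. So a multiple of $e^{\lambda}-e^{\lambda\xi\cdot z}$, with $\lambda$ large, is a barrier for (F4). We obtain functions $v_n$ with
\[
\cL^xv_n=-h(x),\qquad|v-v_n|\le CMr_n^{2+\alpha}\quad\text{in }E_n .
\]
By (F1) in the rescaled variables and $\|A^{-1}\|\le r^{-2}$, for $p=1,2$,
\begin{align*}
|\nabla^p(v_{n+1}-v_n)|&\le CMr_n^{2+\alpha-2p}&&\text{in }E_{n+2},\\
|\nabla^pv_0|&\le Cr_0^{-2p}(1+Mr_0^{2+\alpha})&&\text{in }E_1 .
\end{align*}
Sum these bounds for $p=2$. On the ball of radius $r_n^2/4$ around $x$, the function $v$ then differs from the affine Taylor polynomial of $v_n$ by at most
\begin{equation}\label{camp}
C(r_0^{-2-\alpha}+M)\,r_n^{2+\alpha}.
\end{equation}
Hence $\nabla v_n(x)\to\nabla v(x)$, and the bounds for $p=1$ give $|\nabla v(x)|\le Cr_0^{-2}+CMr_0^\alpha$. For $N=\sup_Bd_x^2|\nabla v(x)|$ this implies $N\le C\vartheta^{-2}+C\vartheta^\alpha(1+4N)$. So $N\le C$ for a small fixed $\vartheta$. Now \eqref{camp} is Campanato's criterion for $C^{1,\alpha/2}$.
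\end{proof}

\subsection{Convergence of policy iteration}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and consider a run of Algorithm \ref{alg} for \eqref{sde}. Suppose that the family $\{u^{(i)}\}$ is
\begin{itemize}
\item[(a)] bounded on compact subsets of $\cO$, as it always is for bounded $U$;
\item[(b)] equicontinuous at each point of $\Sigma$.
\end{itemize}
Then $V^{(i)}(x)\downarrow V(x)$ for every $x\in\R^d$, locally uniformly if $V$ is continuous. If moreover $V\in\cS$ solves the HJB equation in $\cO$, then $u^{(i)}\to u^*=\cP_U(-\frac12R^{-1}g^t\nabla V)$ in $L^p_{\rm loc}(\cO)$ for every $p<\infty$.
\end{theorem}
\begin{proof}
Fix $x\ne0$, a trajectory $(y,u)$ of finite cost, and $n$ with $x\in D_n$. Let $\tau=\tau_n$, $0<\eta<1$ and $\delta=\eta\delta_0$. Constants are independent of $i$ and $\eta$.

\emph{Step 1: the exceptional set.} Let $F_i=D_{3n}\cap\{e_i>\delta/2\}$. By (b), Lemma \ref{point}(ii) and the compactness of $\Sigma\cap\bar D_{3n}$, there is a compact set $Q\subset\cO\setminus\Sigma$, depending on $\eta$, that contains $F_i$ for all large $i$. By dominated convergence, $w_i\to0$ in $L^1_{\rm loc}$. So \eqref{gain}, (a) and Lemma \ref{meas} give $|F_i|\to0$.

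\emph{Step 2: switching.} Let $i\ge1$. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $F_i$, equal to $1$ on $\bar D_{2n}\cap\{e_i\ge\delta\}$. Let $\hat u$ be a mollification of $u^{(i)}$ with $|(\nabla V^{(i)})^tg(\hat u-u^{(i)})|\le\delta^2$ on $D_{3n}$. On the probability space of $y$, let $z$ solve \eqref{sde} with the control
\[
\tilde u=(1-\chi(z))\,v+\chi(z)\,\hat u(z),\qquad v(t)=(1-\eta)u(t)+\eta v_0 .
\]
The coefficients are Lipschitz in $z$, with a constant that is locally integrable in time, so $z$ exists. Put
\[
\sigma=\tau\wedge\inf\{t:|z-y|\ge1/(2n)\},\qquad\Theta=\E\int_0^\sigma\chi(z)\,dt .
\]
Up to $\sigma$, the process $z$ stays in $\bar D_{2n}$. Use Lemma \ref{point}(i) where $\chi<1$, and \eqref{ghjb} where $\chi>0$. As $\cL_v$ is affine in $v$,
\[
\cL_{\tilde u}V^{(i)}+L(z,v)+\chi\|u^{(i)}\|_R^2\ge-\delta^2 .
\]
It\^o's formula and $V^{(i)}\le V^{(0)}$ yield
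\begin{equation}\label{key}
V^{(i)}(x)\le\E\Big[\int_0^\sigma\big(L(z,v)+\delta^2\big)dt+V^{(0)}(z(\sigma))\Big]+C\Theta .
\end{equation}

\emph{Step 3: the switch is rarely used.} By It\^o's formula, the occupation measure $\rho(F)=\E\int_0^\sigma1_F(z)\,dt$ satisfies \eqref{fp} in $\cO\setminus\Sigma$. Here $\mu$ is the Dirac mass at $x$ minus the law of $z(\sigma)$, and $b$ is the conditional mean of the Stratonovich drift given the state. Since $\E\int|u|^2dt<\infty$, we have $\int(1+|b|^2)\,d\rho\le C$. Lemma \ref{ent} and Step 1 show that $\Theta\le\rho(F_i)\to0$ as $i\to\infty$, for each fixed $\eta$.

\emph{Step 4: passage to the limit.} We have $|\tilde u-u|\le C(\eta+\chi(z))(1+|u|)$. For a large constant $C_0$ and any stopping time $\sigma'\le\sigma$, It\^o's formula gives
\begin{equation}\label{stab}
\E\Big[e^{-C_0\int_0^{\sigma'}(1+|u|)dt}\,|z-y|^2(\sigma')\Big]\le C\,\E\int_0^\sigma|\tilde u-u|\,dt\le C(\eta+\Theta^{1/2}).
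\end{equation}
Choose $\eta\to0$ and $i\to\infty$ so that $\Theta\to0$. Taking for $\sigma'$ the first time $|z-y|$ reaches a given level, capped at $\sigma$, we see that $\sup_{t\le\sigma}|z-y|\to0$ in probability. In particular $\mathbb P(\sigma<\tau)\to0$. Dominated convergence in \eqref{key} gives
\[
\bar V(x)\le\E\Big[\int_0^{\tau_n}L(y,u)\,dt+V^{(0)}(y(\tau_n))\Big].
\]
By Lemma \ref{trans}, $\bar V(x)\le\cJ(x,u)$. Hence $\bar V=V$. Dini's theorem applies if $V$ is continuous.

Finally, let $V\in\cS$ solve the HJB equation. The analogue of \eqref{vi} for $u^*$ gives
\[
\cL_{u^{(i)}}(V^{(i)}-V)\le-\|u^{(i)}-u^*\|_R^2 .
\]
By Lemma \ref{meas}, $u^{(i)}\to u^*$ locally in measure on $\cO\setminus\Sigma$. On $\Sigma$, the proof of Lemma \ref{point}(ii) with $V^{(i)}-V$ in place of $w_i$ gives pointwise convergence. With (a), the last claim follows.
\end{proof}

The next result makes no assumption on the iterates.

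\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\Sigma=\emptyset$, and let $\ell$ and $\nabla V^{(0)}$ be locally H\"older continuous in $\cO$. Then Algorithm \ref{alg} has exactly one run, and all $\nabla V^{(i)}$ are locally H\"older continuous in $\cO$. If $U$ is bounded, then $V^{(i)}\downarrow V$ on $\R^d$.
\end{theorem}
\begin{proof}
Suppose that $V^{(i)}$ has been constructed. Then $u^{(i+1)}$ is locally H\"older. So are the drift $b$ of $\cL_{u^{(i+1)}}$ and the function $h=L(\cdot,u^{(i+1)})>0$. By \eqref{vi}, $\cL_{u^{(i+1)}}V^{(i)}\le-h$.

Let $b_n,h_n,\psi_n$ be mollifications of $b$, $h$ and $(1+\frac1n)V^{(i)}$, with radii tending to zero so fast that $\frac12\sum_jX_j^2\psi_n+b_n\cdot\nabla\psi_n<-h_n$ on $\bar D_n$. By (F4) there are smooth $v_n$ with
\[
\tfrac12\sum_jX_j^2v_n+b_n\cdot\nabla v_n=-h_n,\qquad0\le v_n\le\psi_n\quad\text{in }D_n .
\]
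By Lemma \ref{sch}, a subsequence converges in $C^1_{\rm loc}(\cO)$ to a function $V^{(i+1)}$ with locally H\"older gradient. It satisfies $0\le V^{(i+1)}\le V^{(i)}$ and solves \eqref{ghjb} in distributions, so it lies in $\cS$. By the proof of Lemma \ref{trans}, every solution of \eqref{ghjb} equals the cost of any given closed loop trajectory. This gives uniqueness. The last claim follows from Theorem \ref{t1}.
\end{proof}

\begin{theorem}\label{t3}
Let $g_1$ be linear with $\Sigma=\emptyset$, let $g(0)=0$, and let $U$ be bounded. Suppose that
\[
\ell(x)\ge c|x|^2,\qquad|\ell(x)-\ell(x')|\le C(|x|+|x'|)|x-x'|,\qquad V^{(0)}(x)\le C|x|^2 .
\]
Then there is $\theta>0$ such that, for every bounded set $\Omega$ and every run,
\[
0\le V^{(N)}-V\le C_\Omega N^{-\theta}\quad\text{on }\Omega,\qquad N\ge1 .
\]
The constants depend on the input of the algorithm only through the above bound on $V^{(0)}$.
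\end{theorem}
\begin{proof}
Assumptions \ref{a1} and \ref{a2} hold, and we track the constants in the proof of Theorem \ref{t1}. Multiplicative constants may depend on $\Omega$, but those in exponents do not.

Let $x\in\Omega$, and let $(y,u)$ be a closed loop trajectory of $u^{(j)}$, $j\ge1$. The function $\psi(t)=\E\int_t^\infty L\,ds$ satisfies $\psi(t)\le\E V^{(j)}(y(t))\le-C\psi'(t)$ almost everywhere. Hence $\psi(t)\le Ce^{-ct}$. For each large $T$ there is thus $T'\in[T,T+1]$ with $\E|y(T')|^2\le Ce^{-cT}$.

Let $\tau$ be the minimum of $T'$ and the exit time of $y$ from $D_n$. Since $\E\sup_{t\le T+1}|y|^4\le Ce^{CT}$,
\[
\E|y(\tau)|^2\le\E|y(T')|^2+n^{-2}+Cn^{-2}e^{CT}\le Ce^{-cT},
\]
if $n=\lceil e^{C_1T}\rceil$ with $C_1$ large. We may assume $x\in D_n$, since otherwise $V^{(0)}(x)\le Cn^{-2}$.

Construct $z,\sigma,\Theta$ as before with this $\tau$, and put $\varepsilon=(\eta+\Theta^{1/2})^{1/2}$. As $U$ is bounded and $|g|\le Cn$ on $D_{2n}$, \eqref{stab} becomes $\E|z-y|^2(\sigma')\le Ce^{CT}\varepsilon^2$. Therefore
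\[
\mathbb P(\sigma<\tau)\le Ce^{CT}\varepsilon^2,\qquad
\E\int_0^\sigma|L(z,v)-L(y,u)|\,dt\le Ce^{CT}\varepsilon .
\]
Also $\E V^{(0)}(z(\sigma))\le C\big(\E|y(\tau)|^2+n^2\mathbb P(\sigma<\tau)+\E|z-y|^2(\sigma)\big)$. Since $\Theta\le T+1$, \eqref{key} gives
\begin{equation}\label{rate}
V^{(i)}(x)\le V^{(j)}(x)+Ce^{-cT}+Ce^{CT}\varepsilon .
\end{equation}

Because $\sum_iw_i\le V^{(0)}$, there is $1\le i\le N$ with $\|w_i\|_{L^1(D_{12n})}\le Ce^{CT}/N$. Cover $D_{3n}$ by $O(T)$ shells $\{2^l\le|x|\le2^{l+1}\}$. The dilation by $2^{-l}$ leaves the fields $X_j$ unchanged. All drifts are bounded by $C|x|$, so after dilation they are bounded independently of $l$ on $G=\{\frac12<|x|<4\}$. On each shell apply Lemma \ref{meas} to \eqref{gain}, and then Lemma \ref{two}(i) to the occupation measure of $z$. For some $\gamma>0$ this yields
\[
\Theta\le Ce^{CT}\big(\eta^{-2}N^{-1/2}\big)^{\gamma}.
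\]
With $\eta=N^{-1/8}$ we get $\varepsilon\le Ce^{CT}N^{-\gamma'}$ for some $\gamma'>0$. Insert this in \eqref{rate}, use $V^{(N)}\le V^{(i)}$, and let $j\to\infty$. By Theorem \ref{t1},
\[
V^{(N)}(x)-V(x)\le Ce^{-cT}+Ce^{CT}N^{-\gamma'} .
\]
Take for $T$ a small multiple of $\log N$. Small $N$ are covered by enlarging $C_\Omega$.
\end{proof}

\section{Examples}
\subsection*{Example 1: Control orthogonal to the noise}
Identify $\R^4$ with the quaternions and let $g_1(x)=\epsilon\,(x,\mathbf ix,\mathbf jx)$ with $\epsilon>0$. The vectors $x,\mathbf ix,\mathbf jx,\mathbf kx$ are orthogonal and $[X_2,X_3]=-2\epsilon^2\mathbf kx$. So $\Sigma=\emptyset$, although $g_1g_1^t$ is singular everywhere.

Let $\ell$ be a positive definite quadratic form, let $U$ be bounded, and let $x^tf(x)\le-\lambda|x|^2$ with $2\lambda>3\epsilon^2$. Then $u^{(0)}=0$ and $V^{(0)}=C|x|^2$ form an input for large $C$. Theorems \ref{t2} and \ref{t3} apply to every Lipschitz $g$ with $g(0)=0$. This includes $g(x)=\mathbf kx$, which is orthogonal to the noise at every point.

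\subsection*{Example 2: An unstable equilibrium}
Keep $g_1$ and $\ell$, with $3\epsilon^2<2$. Let $g=(1,0,0,0)^t$, $f(x)=-x+2\tanh(x_1)\,g$ and $U=[-2,2]$. The origin is unstable for $f$. The feedback $u^{(0)}=-2\tanh x_1$ produces the drift $-x$, so $V^{(0)}=C|x|^2$ can be used again. By Theorem \ref{t2} the iteration is well defined and converges to $V$.

\subsection*{Example 3: Few noise channels}
If $k\le d$ and $k(k+1)\ge4d$, then $\Sigma=\emptyset$ for generic smooth fields $X_1,\dots,X_k$ on $\cO$. Indeed, the $1$-jets at which the fields have rank $k-s$ have codimension $s(d-k+s)$. At such jets $\binom k2-\binom s2$ brackets can be prescribed freely. So the jets violating the bracket condition have codimension at least
\[
s(d-k+s)+\tbinom k2-\tbinom s2-(d-k+s)+1\ge\tbinom{k+1}2-d+1>d,
\]
and Thom's transversality theorem applies. Thus about $2\sqrt d$ noise channels suffice, wherever the control acts.

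\subsection*{Example 4: Some hypothesis is needed}
Let $d=2$, $g_1=0$, $U=\R$, $R=1$, $f(x)=-x$, $g=(0,\phi)^t$ and $\ell=2|x|^2+M\beta$. Here $\phi,\beta\in C_c^\infty(\{x_1>0\})$ are nonnegative and even in $x_2$, and $\phi=1$ on $[1,4]\times[-2,2]$. The function $\beta$ is supported in $(1,2)\times(-\frac14,\frac14)$ and does not vanish identically on the axis $x_2=0$.

Start from $u^{(0)}=0$ and its cost. By induction, each closed loop field is smooth and equals $-x$ outside the support of $\phi$, and each cost is smooth and even in $x_2$. Hence all policies vanish on the axis, and $V^{(i)}(4,0)=16+cM$ for every $i$, with $c>0$. The control equal to $2$ on $[0,\log2]$ and to $0$ afterwards avoids the support of $\beta$, so its cost does not depend on $M$. Thus $\bar V(4,0)>V(4,0)$ for large $M$.

\section*{Concluding remarks}
Under Assumptions \ref{a1} and \ref{a2}, the compactness hypotheses of \cite{KK} reduce to local boundedness of the policies and their equicontinuity on $\Sigma$. When $\Sigma$ is empty, a bounded control set is enough, because it bounds the drift uniformly along the iteration. Brackets of length two enter through the single integration by parts in Step 4 of Lemma \ref{ent}, and through the scaling, under which a bounded drift stays bounded. We do not know whether convergence persists when longer brackets are needed to reach the control directions. The exponent in Theorem \ref{t3} is not explicit, and we do not claim that an algebraic rate is optimal.

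\end{document}
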